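\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\gap}{\Delta L^{\mathrm{avg}}}
\newcommand{\Bsg}{B_{\mathrm{sg}}}
\newcommand{\Bbd}{B_{\mathrm{bd}}}
\newcommand{\sd}{\operatorname{sd}}

\title{Optimal Information-Theoretic Bounds on\\ Transfer Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer learner is trained on source and target data and is evaluated on the target distribution alone. For losses that are $\sigma^2$-sub-Gaussian under a mixture of the two distributions, Jose and Simeone bounded its average generalization gap in terms of a generalized Jensen-Shannon (JS) divergence and the mutual informations $I(W;Z_i)$ between the output and the individual samples. We determine the best possible bound under the same assumptions. It is a single-letter variational formula, and it equals the worst-case gap for every sample size, every weighting of the data, every distribution of the likelihood ratio, and every list of information constraints. We also solve the corresponding problem for bounded losses. We then give closed-form bounds. If the source data have weight $\gamma$, the weighted average information is $\bar I$, and the domains are at Le Cam-type divergence $\chi$, the gap is at most $\sigma\sqrt{(1+6\sqrt\chi)(\gamma^2\chi+2\bar I)}$, which is optimal up to the factor $\sqrt{1+6\sqrt\chi}$. The improvement over the JS bound can be an arbitrarily large factor. For losses in $[0,1]$, a chain-rule inequality gives $\frac12\sqrt{\gamma^2\chi+2\bar I}$ for a particular skew of $\chi$, and yields a strict improvement of the Kullback-Leibler (KL) bound of Wu \emph{et al.} that needs no absolute continuity. An excess risk bound and an example complete the paper.
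\end{abstract}

\section{Introduction}
The usual theory of generalization assumes that a model is tested on the distribution that produced its training data. In \emph{transfer learning}, some or all of the training samples come from a \emph{source domain} $P_Z$, while performance is measured on a \emph{target domain} $P'_Z$. The training loss can then misjudge the target loss for two reasons: the domains differ, and the learner adapts to the samples it has seen. The \emph{transfer generalization gap} measures the combined effect.

Early analyses bound this gap with high probability and uniformly over a model class, by means of class-dependent distances between the domains \cite{bendavid,mansour}. Information-theoretic analyses instead bound its average for a given algorithm. Building on \cite{xu,bu}, Wu \emph{et al.} \cite{wu} bounded the contribution of a source sample by $\sigma\sqrt{2(\KL(P_Z\|P'_Z)+I(W;Z_i))}$, which is infinite unless $P_Z\ll P'_Z$. Jose and Simeone \cite{js}, motivated by \cite{shui}, removed this restriction by passing through a mixture of the two domains. Their bound uses an $(\alpha_1,\alpha_2)$-JS divergence. The mixture has a price, however: the information terms are inflated, and even the target samples are charged for domain shift.

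Later work has gone in several directions. Masiha \emph{et al.} \cite{masiha} bound the gap for a fixed loss by a single-letter rate-distortion function, and point out that this bound need not be attainable with more than one sample. Aminian \emph{et al.} \cite{aminian} develop the use of auxiliary distributions into JS and R\'enyi bounds. Total variation (TV) and Wasserstein bounds appear in \cite{wu,wangmao}, and Liu \emph{et al.} \cite{liu} unify them with $f$-divergence bounds. For a single change of measure, optimal inequalities are known \cite{fht,agrawal,gunduz}. These results do not identify the best bound for transfer learning, where one loss function must account at once for the domain shift and for the overfitting to all samples.

\subsection{Contributions}
Theorem~\ref{thm:opt} gives the exact worst-case gap under the assumptions of \cite{js}, and also for bounded losses. Under these assumptions, no bound that is expressed through $f$-divergences between the domains and is monotone in the informations $I(W;Z_i)$ can be smaller. The proof combines convex duality, in the spirit of \cite{agrawal}, with a learner that attains a single-letter value for all samples simultaneously.

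Theorem~\ref{thm:closed} gives closed-form bounds. They imply the main theorem of \cite{js} for all parameter values and remove its shift penalty on target samples. One of them is asymptotically exact for small shifts, uniformly in the amount of information. It shows that shift and information add in quadrature over the whole data set, which gains a factor approaching $\sqrt2$ over any bound that takes the worst case sample by sample, including the KL bound of \cite{wu}. Theorem~\ref{thm:var} gives a bound of the same shape under a variance condition alone.

Optimality here refers to the worst case over losses and learners. Bounds that use more knowledge of the problem, such as the loss function itself \cite{masiha} or the full joint law of $(W,Z_i)$ \cite{liu}, can be smaller in particular instances.

\section{Problem Formulation}
We adopt the setting of \cite{js}, and abbreviate $P=P_Z$ and $P'=P'_Z$. All spaces are standard Borel and logarithms are natural. The training set $Z^M$ consists of independent samples $Z_i\sim P_i$, where $P_i=P$ for $i\le\beta M$ and $P_i=P'$ for $i>\beta M$. A learner is a Markov kernel $P_{W|Z^M}$, and $P_W$ is the law of its output. For a loss $l:\mathcal W\times\mathcal Z\to\mathbb R_+$, the generalization and training losses are
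\begin{equation}
L_g(w)=\E_{P'}[l(w,Z)],\qquad L_t(w|Z^M)=\sum_{i=1}^M c_i\,l(w,Z_i).
\end{equation}
Here $(c_i)$ is a probability vector, and $\gamma=\sum_{i\le\beta M}c_i$ is the weight of the source data. The choice in \cite{js} is $c_i=\gamma/(\beta M)$ for source samples and $c_i=(1-\gamma)/((1-\beta)M)$ for target samples. Our results hold for all weights. Empirical weighted risk minimization (EWRM) outputs a minimizer of $L_t(\cdot|Z^M)$.

We study the average transfer generalization gap
\begin{equation}
\gap=\E\big[L_g(W)-L_t(W|Z^M)\big]
\end{equation}
of learners that satisfy
\begin{equation}\label{eq:budget}
I(W;Z_i)\le I_i<\infty,\qquad i=1,\dots,M,
\end{equation}
and we write $\bar I=\sum_i c_iI_i$. For $t\in[0,1]$, define
\begin{equation}
R^t=tP+(1-t)P',\qquad \chi_t=\int\frac{(dP-dP')^2}{dR^t}.
\end{equation}
The quantity $\chi_t$ is a skewed Le Cam divergence \cite{gv}. For $0<t<1$ it is at most $1/(t(1-t))$, whatever the supports of $P$ and $P'$.

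\section{Optimal Bounds on Average Transfer Generalization Gap}
Fix $\alpha\in[0,1]$, which is the parameter $\alpha_1$ of \cite{js}, and put
\[
R=R^\alpha,\qquad \chi=\chi_\alpha,\qquad D_s=\KL(P\|R),\qquad D_t=\KL(P'\|R).
\]
We take $D_s$ and $D_t$ to be finite, as is automatic for $0<\alpha<1$. A random variable $X$ is $\sigma^2$-sub-Gaussian if $\E[e^{s(X-\E X)}]\le e^{s^2\sigma^2/2}$ for all real $s$. The two alternative assumptions of \cite{js} are as follows.

\begin{assumption}\label{as:1}
The variable $l(W,Z)$ is $\sigma^2$-sub-Gaussian when $(W,Z)\sim P_WR$.
\end{assumption}
\begin{assumption}\label{as:2}
For each $w\in\mathcal W$, the variable $l(w,Z)$ is $\sigma^2$-sub-Gaussian when $Z\sim R$.
\end{assumption}

For $\alpha_2\in(0,1)$, let $\JS^{\alpha,\alpha_2}=\alpha_2D_t+(1-\alpha_2)D_s$ and $\hat\alpha_2=1/\alpha_2+1/(1-\alpha_2)$. The main theorem of \cite{js} states that, under either assumption,
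\begin{equation}\label{eq:js}
\gap\le\sigma\sum_{i\le\beta M}c_i\sqrt{2\hat\alpha_2\big(\JS^{\alpha,\alpha_2}+(1-\alpha_2)I_i\big)}
+2\sigma\sum_{i>\beta M}c_i\sqrt{2D_t+I_i}.
\end{equation}

To state the optimal bound, let $u_i=dP_i/dR$ and $v=dP'/dR$. For $\boldsymbol\lambda\in(0,\infty)^M$ and a distribution $K$ of a real variable $X$, put
\begin{equation}
J_{\boldsymbol\lambda}(K,z)=v(z)\,\E_K[X]+\sum_i\frac{c_iu_i(z)}{\lambda_i}\log\E_K\big[e^{-\lambda_iX}\big].
\end{equation}
Let $\mathcal F$ be the set of finite sums $\Phi(x)=\sum_j\nu_j(e^{s_jx-s_j^2/2}-1)$ with $\nu_j\ge0$ and $s_j\in\mathbb R$. Define
\begin{align}
\Bsg&=\inf_{\boldsymbol\lambda,\;\Phi\in\mathcal F}\Big\{\sum_i\frac{c_iI_i}{\lambda_i}
+\E_R\Big[\sup_K\big(J_{\boldsymbol\lambda}(K,Z)-\E_K[\Phi(X)]\big)\Big]\Big\},\label{eq:Bsg}\\
\Bbd&=\inf_{\boldsymbol\lambda}\Big\{\sum_i\frac{c_iI_i}{\lambda_i}
+\E_R\Big[\max_{0\le p\le1}\Big(v(Z)p+\sum_i\frac{c_iu_i(Z)}{\lambda_i}\log\big(1-p+pe^{-\lambda_i}\big)\Big)\Big]\Big\},\label{eq:Bbd}
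\end{align}
where $K$ ranges over finitely supported distributions. By homogeneity, $\Bbd$ does not depend on $\alpha$. Let $U$ denote the uniform distribution on $(0,1)$.

\begin{theorem}\label{thm:opt}
Fix $P$, $P'$, $\alpha$, $M$, $\beta$, $(c_i)$ and $(I_i)$.
\begin{itemize}
\item[(a)] Let the learner satisfy \eqref{eq:budget}. Under Assumption~\ref{as:1} or Assumption~\ref{as:2}, we have $|\gap|\le\sigma\Bsg$. If the loss takes values in $[0,1]$, we have $|\gap|\le\Bbd$.
\item[(b)] Consider the domains $P\times U$ and $P'\times U$, and let $\varepsilon>0$. There are a bounded non-negative loss and a learner that satisfy \eqref{eq:budget} and both assumptions, for which $\gap\ge\sigma\Bsg-\varepsilon$. There are also a $\{0,1\}$-valued loss and a learner that satisfies \eqref{eq:budget}, for which $\gap\ge\Bbd-\varepsilon$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
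\end{IEEEproof}

The independent uniform feature in part (b) changes neither $\Bsg$, nor $\Bbd$, nor any $f$-divergence between the domains. Hence every valid bound that sees the domains only through $f$-divergences, and is non-decreasing in each $I(W;Z_i)$, is at least $\sigma\Bsg$ in the sub-Gaussian case and at least $\Bbd$ in the bounded case. This applies to \eqref{eq:js}, and to the KL bound of \cite{wu,masiha}, whose assumption corresponds to $\alpha=0$. It also applies to the TV bound of \cite[Cor.~3]{liu} when its dependence term is estimated by Pinsker's inequality.

The second term in each of \eqref{eq:Bsg} and \eqref{eq:Bbd} is the mean of a convex function of the two densities, and so is an $f$-divergence up to a constant. The appropriate measure of domain shift thus varies, through $\boldsymbol\lambda$, with the amount of information that the learner uses. The logarithm in \eqref{eq:Bbd} is familiar from Catoni's bound \cite{catoni}.

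Formula \eqref{eq:Bsg} is not in closed form, so we complement it with explicit bounds. Let
\begin{equation}
\delta=\min\Big\{\sqrt\chi,\ \frac{\sqrt{2D_s}}{1-\alpha},\ \frac{\sqrt{2D_t}}{\alpha}\Big\},
\qquad \kappa=\operatorname*{ess\,sup}\frac{dR^\gamma}{dR},
\end{equation}
where a term with zero denominator is omitted. For $0<\alpha<1$ we have $\kappa\le\max\{\gamma/\alpha,(1-\gamma)/(1-\alpha)\}$. For $\alpha\in\{0,1\}$, a bound below that involves an infinite $\kappa$ or $\chi$ is read as $+\infty$.

\begin{theorem}\label{thm:closed}
Under \eqref{eq:budget} and either Assumption~\ref{as:1} or Assumption~\ref{as:2},
\begin{align}
|\gap|&\le\sigma\Big(\gamma\delta+\sqrt{2\kappa\bar I}\Big),\label{eq:c1}\\
|\gap|&\le\sigma\Big(\alpha\delta+\sqrt{2\big(\KL(R^\gamma\|R)+\bar I\big)}\Big),\label{eq:c2}\\
|\gap|&\le\sigma\sqrt{\big(1+(4\alpha+2\gamma)\sqrt\chi\big)\big(\gamma^2\chi+2\bar I\big)}.\label{eq:c3}
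\end{align}
Conversely, for every value $0\le\chi\le\max\{\alpha,1-\alpha\}^{-2}$ there is a pair of distributions on two points with $\chi_\alpha=\chi$ for which
\begin{equation}\label{eq:lower}
\Bsg\ge\sqrt{\gamma^2\chi+\Big(\sum\nolimits_ic_i\sqrt{2I_i}\Big)^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

The gap is linear in $(c_i)$, so each bound may also be applied to one sample at a time and then averaged. Used in this way, \eqref{eq:c2} bounds the contribution of sample $i$ by $c_i\sigma$ times
\[
\alpha\delta+\sqrt{2(\KL(P_i\|R)+I_i)}\le\sqrt{2D_t}+\sqrt{2(\KL(P_i\|R)+I_i)}.
\]
By the Cauchy-Schwarz inequality, the result is at most the $i$th term of \eqref{eq:js} for every $\alpha_2$. Likewise, \eqref{eq:c1} bounds the contribution of a target sample by $c_i\sigma\sqrt{2I_i/(1-\alpha)}$. This vanishes with $I_i$, whereas the corresponding term of \eqref{eq:js} does not.

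When all $I_i$ are equal, the right side of \eqref{eq:lower} is $\sqrt{\gamma^2\chi+2\bar I}$. As a function of $(\gamma,\chi,\bar I)$, the bound \eqref{eq:c3} is therefore optimal up to the factor $\sqrt{1+6\sqrt\chi}$ on the stated range. For $\alpha=1/2$, this range contains all possible values of $\chi$, and \eqref{eq:c3} is never off by more than a factor of $3$.

Applied to single samples, \eqref{eq:lower} also shows that a bound obtained by adding worst-case contributions of individual samples is at least
$\sigma\big(\gamma\sqrt{\chi+2\bar I}+(1-\gamma)\sqrt{2\bar I}\big)$
on the two-point pair with equal $I_i$. For $2\bar I=\gamma^2\chi$ and $\gamma,\chi\to0$, the ratio of this quantity to \eqref{eq:c3} tends to $\sqrt2$. This holds for every $\alpha$, including the case $\alpha=0$ of \cite{wu}.

We next specialize \eqref{eq:c3} to the ordinary JS divergence $\JS=\JS^{1/2,1/2}$.

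\begin{corollary}
Under the conditions of Theorem~\ref{thm:closed} with $\alpha=1/2$,
\begin{equation}
|\gap|\le\sigma\sqrt{\big(1+12\sqrt{\JS}\big)\big(8\gamma^2\JS+2\bar I\big)},
\end{equation}
and neither of the constants $8$ and $2$ can be reduced.
\end{corollary}
\begin{IEEEproof}
With $\theta=v-1\in[-1,1]$, we have $\chi=4\E_R[\theta^2]$ and $\JS=\sum_{k\ge1}\E_R[\theta^{2k}]/(2k(2k-1))$. Hence $\chi\le8\JS$, as is known from \cite{topsoe}, and \eqref{eq:c3} gives the bound. For the pair in \eqref{eq:lower}, $|\theta|$ is constant, so $8\JS/\chi\to1$ as $\chi\to0$. Taking all $I_i=0$ shows that $8$ is optimal, and taking $\chi=0$ shows that $2$ is optimal.
\end{IEEEproof}

The correction factor in \eqref{eq:c3} disappears if we use the skew $\gamma/3$ and measure the spread of the loss under a different mixture. Let $Q=\sum_ic_iP_{WZ_i}$ be the joint law of the output and a randomly chosen training sample.

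\begin{theorem}\label{thm:var}
Let the learner satisfy \eqref{eq:budget}, and let $l(W,Z)$ have variance at most $\tau^2$ under $\frac13Q+\frac23P_WP'$. Then
\begin{equation}\label{eq:var}
|\gap|\le\tau\sqrt{\gamma^2\chi_{\gamma/3}+2\bar I},
\end{equation}
where $\gamma^2\chi_{\gamma/3}$ is read as $0$ if $\gamma=0$. For a loss in $[0,1]$, one may take $\tau=1/2$. Moreover, $\chi_{1/3}<2\KL(P\|P')$ whenever $P\ne P'$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

Applied sample by sample to a loss in $[0,1]$, this theorem replaces $\KL(P\|P')$ in the bound of \cite{wu} with $\sigma=1/2$ by $\chi_{1/3}/2$, and changes nothing else. The new term is strictly smaller when $P\ne P'$ and never exceeds $9/4$.

\subsection{Bound on Average Transfer Excess Risk for EWRM}
Let $w^*$ minimize $L_g$. The average transfer excess risk of EWRM is $\Delta L_g^*=\E[L_g(W^{\mathrm{EWRM}})]-L_g(w^*)$.

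\begin{theorem}\label{thm:excess}
Under Assumption~\ref{as:2}, if EWRM satisfies \eqref{eq:budget}, then $\Delta L_g^*\le\sigma(\Bsg+\gamma\delta)$. The term $\sigma\Bsg$ may be replaced by any of the bounds \eqref{eq:c1}--\eqref{eq:c3}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:excess}.
\end{IEEEproof}

Since $\delta\le\sqrt{2D_s}+\sqrt{2D_t}\le(2\hat\alpha_2\JS^{\alpha,\alpha_2})^{1/2}$, both $\sigma\Bsg$ and $\sigma\gamma\delta$ are at most their counterparts in the excess risk bound of \cite{js}.

\section{Example}
On $\mathcal Z=\{0,1,2,3\}$, consider
\[
P=\Big(\epsilon,\ (1-\epsilon)\tfrac{1+\theta}2,\ (1-\epsilon)\tfrac{1-\theta}2,\ 0\Big),\qquad
P'=\Big(0,\ (1-\epsilon)\tfrac{1-\theta}2,\ (1-\epsilon)\tfrac{1+\theta}2,\ \epsilon\Big).
\]
The parameter $\theta$ shifts mass within the common support, and $\epsilon$ is the mass outside it.

First take $\epsilon=0$, a sub-Gaussian loss with $\alpha=1/2$, and $I_i=2\gamma^2\theta^2$. Then $\chi=4\theta^2$ and $D_s=D_t\ge\theta^2/2$, so the right side of \eqref{eq:js} is at least $2\sigma\theta$ for every $\alpha_2$. This is the pair used for \eqref{eq:lower}, and Theorems~\ref{thm:opt} and~\ref{thm:closed} give
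\[
\sqrt8\,\gamma\theta\le\Bsg\le\sqrt{8(1+8\theta)}\,\gamma\theta .
\]
The ratio of \eqref{eq:js} to \eqref{eq:c3} is thus unbounded as $\gamma\to0$. For $\gamma=0.1$ and $\theta=0.05$, the worst-case gap lies between $0.014\sigma$ and $0.017\sigma$, while \eqref{eq:js} is at least $0.1\sigma$.

Next take a loss in $[0,1]$, source data only ($\beta=\gamma=1$), $\epsilon=\theta^{3/2}$ and $I_i=2\theta^2$, and let $\theta\to0$. In the expectation in \eqref{eq:Bbd}, the point $0$ contributes zero and the point $3$ contributes $\epsilon$. The other two points contribute $1-\epsilon$ times what they contribute when $\epsilon=0$. Hence $\Bbd=\epsilon+(1-\epsilon)B_0$, where $B_0$ is the value of \eqref{eq:Bbd} for $\epsilon=0$ and informations $I_i/(1-\epsilon)$. Theorems~\ref{thm:opt}(b) and~\ref{thm:var} bound $B_0$, and give
\[
\Bbd\le\epsilon+\sqrt{\frac{\theta^2}{1-\theta^2/9}+\theta^2}=(\sqrt2+o(1))\,\theta .
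\]
The KL bound is infinite here. The TV bound \cite[Cor.~3]{liu} with Pinsker's inequality equals $\mathrm{TV}(P,P')+\sqrt{\bar I/2}\ge2\theta$. Finally, $D_s\ge\epsilon\log(1/\alpha)$ and $D_t\ge\epsilon\log(1/(1-\alpha))$. So \eqref{eq:js} with $\sigma=1/2$ is at least $\sqrt{(\epsilon\log2)/2}>0.58\,\theta^{3/4}$, even after optimization over $\alpha$ and $\alpha_2$.

\appendices

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Call $X$ \emph{standard} if $\E[e^{sX}]\le e^{s^2/2}$ for all real $s$. This implies $\E X=0$ and $\E X^2\le1$. We use the Donsker-Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\nu[f]\le\KL(\nu\|\mu)+\log\E_\mu[e^f],
\end{equation}
and its consequence that $|\E_\nu X|\le\sqrt{2\KL(\nu\|\mu)}$ when $X$ is standard under $\mu$.

\emph{Part (a).} Put $X(w,z)=(l(w,z)-m(w))/\sigma$, where $m(w)=\E_{P_WR}[l]$ under Assumption~\ref{as:1} and $m(w)=\E_R[l(w,Z)]$ under Assumption~\ref{as:2}. In both cases $X$ is standard under $P_WR$, and $m$ cancels in the gap:
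\[
\gap/\sigma=\E_{P_WP'}[X]-\sum_ic_i\E[X(W,Z_i)].
\]
These expectations are finite by \eqref{eq:dv}. Since $-X$ is also standard, it suffices to bound the gap from above, here and in Appendix~\ref{app:closed}. Define
\[
g(z)=\E_{P_W}[X(W,z)],\qquad h_\lambda(z)=\log\E_{P_W}\big[e^{-\lambda X(W,z)}\big].
\]
By Jensen's inequality, $g$ is standard under $R$ and $h_\lambda\ge-\lambda g$. Also $\E_R[e^{h_\lambda}]\le e^{\lambda^2/2}$. So $g$ and $h_\lambda$ are integrable under $P$ and $P'$, again by \eqref{eq:dv}. Apply \eqref{eq:dv} to $P_{W|Z_i=z}$ and $P_W$, and average over $z\sim P_i$. This gives $-\lambda_i\E[X(W,Z_i)]\le I_i+\E_{P_i}[h_{\lambda_i}]$, and hence
\begin{equation}\label{eq:master}
\gap/\sigma\le\E_{P'}[g]+\sum_i\frac{c_i}{\lambda_i}\big(I_i+\E_{P_i}[h_{\lambda_i}]\big)
=\sum_i\frac{c_iI_i}{\lambda_i}+\E_R[J_{\boldsymbol\lambda}(K_Z,Z)],
\end{equation}
where $K_z$ is the law of $X(W,z)$ for $W\sim P_W$.

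For $\Phi\in\mathcal F$ we have $\E_R\E_{K_Z}[\Phi]\le0$, so subtracting this quantity from the right side preserves \eqref{eq:master}. For $R$-almost every $z$, all exponential moments of $K_z$ are finite. By truncation, rounding and dominated convergence, $J_{\boldsymbol\lambda}(K_z,z)-\E_{K_z}[\Phi]$ is then at most the supremum in \eqref{eq:Bsg}. This proves the first claim.

For a loss in $[0,1]$, derive \eqref{eq:master} with $X=l$, or $X=1-l$ for the other sign, and without the factor $\sigma$. Convexity gives $e^{h_\lambda}\le1-g+ge^{-\lambda}$, and the second claim follows with $p=g(z)$.

\emph{Part (b).} Our learner will ignore samples with $c_i=0$, so we assume that all $c_i$ are positive. A \emph{scheme} is a tuple $(K,K_1,\dots,K_M)$ of Markov kernels from $\mathcal Z$ to $\mathbb R$. Its value and costs are
\[
V=\E_{P'K}[X]-\sum_ic_i\E_{P_iK_i}[X],\qquad
C_i=\E_{P_i}\big[\KL\big(K_i(\cdot|Z)\|K(\cdot|Z)\big)\big].
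\]
The scheme is \emph{admissible} if $C_i\le I_i$ for all $i$ and $X$ is standard under $RK$. It is \emph{binary} if $C_i\le I_i$ for all $i$ and all kernels are supported on $\{0,1\}$. Part (b) follows from the next two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:dual}
There is an admissible scheme with $V\ge\Bsg$, and a binary scheme with $V\ge\Bbd$.
\end{lemma}

\begin{lemma}\label{lem:table}
Given an admissible scheme, there are learners and bounded non-negative losses on the domains $P\times U$, $P'\times U$ that satisfy \eqref{eq:budget} and both assumptions, and whose gaps are arbitrarily close to $\sigma V$. Given a binary scheme, there are learners satisfying \eqref{eq:budget} and $\{0,1\}$-valued losses whose gaps are arbitrarily close to $V$.
\end{lemma}

\section{Proof of Lemmas~\ref{lem:dual} and~\ref{lem:table}}\label{app:lemmas}
Both proofs use the following criterion for uniform integrability. Suppose that distributions $\mu_n,\nu_n$ on $\mathbb R$ satisfy $\KL(\nu_n\|\mu_n)\le C$, and that $\limsup_n\E_{\mu_n}[e^{sX}]<\infty$ for every integer $s$. Then
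\begin{equation}\label{eq:ui}
\lim_{T\to\infty}\limsup_n\E_{\nu_n}\big[|X|\mathbf 1\{|X|>T\}\big]=0.
\end{equation}
Indeed, for a positive integer $s$, \eqref{eq:dv} bounds the expectation by $s^{-1}\big(C+\log(1+e^{-sT}\E_{\mu_n}[e^{2s|X|}])\big)$. Let $n$, then $T$, then $s$ tend to infinity.

\subsection{Proof of Lemma~\ref{lem:dual}}
\emph{Step 1: finitely many constraints.} Call a scheme \emph{simple} if its kernels are constant on the cells of a finite partition of $\mathcal Z$, are finitely supported, and satisfy $K_i(\cdot|z)\ll K(\cdot|z)$. Simple schemes form a convex set, on which $V$ is affine and each $C_i$ is finite and convex. Enumerate the non-zero rationals as $s_1=1,s_2=-1,s_3,\dots$. For $n\ge2$, let $V_n$ be the supremum of $V$ over simple schemes with
\begin{equation}\label{eq:finite}
C_i\le I_i+1/n\quad(i\le M),\qquad \E_{RK}\big[e^{s_jX-s_j^2/2}\big]\le1\quad(j\le n).
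\end{equation}
By \eqref{eq:dv} and the constraints for $s=\pm1$, the number $V_n$ is finite. The scheme with $X\equiv0$ satisfies all constraints strictly. The Lagrange multiplier theorem for convex programs with finite value and a strictly feasible point \cite[Sec.~8.3]{luenberger} therefore gives $\zeta_i\ge0$ and $\Phi\in\mathcal F$ such that every simple scheme satisfies
\[
V+\sum_i\zeta_i(I_i+1/n-C_i)-\E_{RK}[\Phi]\le V_n .
\]
For $\varepsilon>0$, put $\lambda_i=c_i/(\zeta_i+\varepsilon)$. Since $C_i\ge0$, we obtain
\[
V+\sum_i\frac{c_i}{\lambda_i}(I_i-C_i)-\E_{RK}[\Phi]\le V_n+\varepsilon\sum_iI_i .
\]
Choose $K_i(dx|z)\propto e^{-\lambda_ix}K(dx|z)$, which gives equality in \eqref{eq:dv}. The left side becomes
\[
\sum_i\frac{c_iI_i}{\lambda_i}+\E_R\big[J_{\boldsymbol\lambda}(K(\cdot|Z),Z)-\E_{K(\cdot|Z)}[\Phi]\big].
\]
By continuity, the supremum in \eqref{eq:Bsg} may be restricted to the countably many distributions with rational atoms and weights. Let $K(\cdot|z)$ be the best of the first $k$ of them at the point $z$. This defines a simple scheme. Monotone convergence as $k\to\infty$, followed by $\varepsilon\to0$, gives $\Bsg\le V_n$.

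\emph{Step 2: passage to the limit.} Choose simple schemes $(K^n,K_i^n)$ that satisfy \eqref{eq:finite} and have value at least $\Bsg-1/n$. Add an index $i=0$ with $P_0=P'$, $K_0^n=K^n$ and $I_0=0$. Let $\eta=dP'/dR-dP/dR$, so that
\begin{equation}\label{eq:eta}
dR^t/dR=1+(\alpha-t)\eta\quad(0\le t\le1),\qquad \E_R[\eta]=0,\qquad \E_R[\eta^2]=\chi.
\end{equation}
Let $\pi^n$ and $\pi_i^n$ be the laws of $(\eta(Z),X)\in\mathbb R^2$ under $RK^n$ and $P_iK_i^n$. Data processing and the chain rule give
\[
\KL(\pi_i^n\|\pi^n)\le\KL(P_i\|R)+I_i+1/n.
\]
The first marginals do not depend on $n$. By \eqref{eq:ui}, $X$ is uniformly integrable along each of these sequences. We can thus pass to a subsequence with weak limits $\pi$ and $\pi_i$, along which the means of $X$ converge to those of the limits.

By the portmanteau theorem, $\E_\pi[e^{sX}]\le e^{s^2/2}$ for rational $s$, and Fatou's lemma extends this to all $s$. Lower semicontinuity gives $\KL(\pi_i\|\pi)\le\KL(P_i\|R)+I_i$. Let $K(\cdot|z)$ and $K_i(\cdot|z)$ be the conditional laws of $X$ under $\pi$ and $\pi_i$, given that the first coordinate is $\eta(z)$. Since $dP_i/dR$ is a function of $\eta$, the divergence between the first marginals is exactly $\KL(P_i\|R)$. The chain rule now gives $C_i\le I_i$. In particular, $K_0=K$ holds $P'$-almost everywhere. The limiting scheme is therefore admissible and has value at least $\Bsg$.

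For the binary case, repeat both steps with kernels on $\{0,1\}$, without the exponential constraints, and with $\Phi=0$.

\subsection{Proof of Lemma~\ref{lem:table}}
\emph{Step 1: reduction to a finite range.} Take finite $\sigma$-algebras $\mathcal G_n$ that increase to the one generated by $X$, and set $q_n(X)=\E_{RK}[X|\mathcal G_n]$. Push all kernels forward by $q_n$. The new scheme is admissible, by Jensen's inequality and data processing. By martingale convergence, $q_n(X)\to X$ almost surely under $RK$, and hence under $P'K$ and $P_iK_i$. By \eqref{eq:ui}, the values converge to $V$. We may therefore assume that all kernels are supported on one finite set $\mathcal X$. After a change on $P_i$-null sets, we may also assume that $K_i(\cdot|z)\ll K(\cdot|z)$ for all $z$, and that $K_i=K$ if $I_i=0$.

Fix $\varepsilon\in(0,1)$ and replace $K_i$ by $(1-\varepsilon)K_i+\varepsilon K$. This changes $V$ by $O(\varepsilon)$, and by convexity it gives $C_i\le(1-\varepsilon)I_i$. Let $x(\cdot,z):(0,1)\to\mathcal X$ be the quantile function of $K(\cdot|z)$, and put
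\[
r_i(\omega,z)=\frac{K_i(x(\omega,z)|z)}{K(x(\omega,z)|z)}\ge\varepsilon .
\]
Then $r_i(\cdot,z)$ is a probability density on $(0,1)$ under which $x(\omega,z)$ has law $K_i(\cdot|z)$. Moreover, $\E_{P_i}\int r_i\log r_i\,d\omega=C_i$.

\emph{Step 2: the learner.} Fix a large integer $N$. A data point $\tilde z=(z,\xi)$ has the address $T=\lceil N\xi\rceil$. A hypothesis is a table $w=(\omega_1,\dots,\omega_N)\in(0,1)^N$, and its loss is $l_0(w,\tilde z)=x(\omega_T,z)$. Call sample $i$ \emph{active} if $I_i>0$. Given the data, the learner draws the entries independently. If some active sample has address $j$, it takes the first such sample $i$ and draws $\omega_j$ from $r_i(\cdot,Z_i)$. All other entries are uniform.

An inactive sample is independent of $W$. For an active sample $i$, compare the conditional law of $W$ given the data with the law obtained by ignoring that sample. The second law depends only on the other samples $\tilde Z_{-i}$. Both are product laws, and they differ at most in entry $T_i$. If no other sample has address $T_i$, the two densities of that entry are $r_i(\cdot,Z_i)$ and $1$. Otherwise, either they coincide, or the first is $r_i(\cdot,Z_i)$ and the second is at least $\varepsilon$. A shared address has probability at most $M/N$. Since the samples are independent,
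\[
I(W;\tilde Z_i)\le I(W;\tilde Z_i|\tilde Z_{-i})\le(1-\varepsilon)I_i+\frac MN\log\frac1\varepsilon ,
\]
which is at most $I_i$ for large $N$.

The addresses are independent of $Z^M$. Conditionally on $T_i$ being unshared, the loss on sample $i$ has the law of $X$ under $P_iK_i$. Conditionally on a test point having an unused address, its loss has the law of $X$ under $P'K$. As $l_0$ is bounded, the gap tends to $V$ when $N\to\infty$. This settles the binary case, where no quantization is needed.

\emph{Step 3: the sub-Gaussian assumptions.} Let $\mu$ be the law of $X$ under $RK$. For a law $\nu$ on $\mathcal X$ with centered cumulant generating function $\psi_\nu$, the ratio
\[
2\psi_\nu(s)/s^2=\int_0^12(1-t)\psi_\nu''(ts)\,dt
\]
is jointly continuous in $(\nu,s)$, including at $s=0$. It is at most $2\operatorname{diam}(\mathcal X)/|s|$, and it is at most $1$ when $\nu=\mu$. Hence $\mu$ has a convex neighborhood $\mathcal N$ in the simplex on $\mathcal X$ whose members are all $(1+\varepsilon)^2$-sub-Gaussian.

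Let $\mu_w$ be the law of $l_0(w,\tilde Z)$ under $R\times U$. It is the average over $j$ of the laws of $x(\omega_j,Z)$ with $Z\sim R$. The table $W$ can be coupled with an i.i.d.\ uniform table so that the two differ in at most $M$ entries. By the law of large numbers, $\mu_W\to\mu$ in probability. For each $w$ with $\mu_w\notin\mathcal N$, redefine $l_0(w,(z,\xi))=x(\xi,z)$, whose law is exactly $\mu$. This changes the gap by $o(1)$ and does not affect the learner.

Now the law of $l_0(w,\tilde Z)$ lies in $\mathcal N$ for every $w$, and by convexity so does its average over $P_W$. The non-negative loss $l=\sigma(l_0-\min\mathcal X)/(1+\varepsilon)$ therefore satisfies both assumptions. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Take all $\lambda_i=\lambda$ in \eqref{eq:master}, and write $h=h_\lambda$ and $\Lambda=h+\lambda g\ge0$. Then
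\begin{equation}\label{eq:common}
\lambda\gap/\sigma\le\bar I+\lambda\E_{P'}[g]+\E_{R^\gamma}[h],
\end{equation}
and Jensen's inequality gives $\E_R[\Lambda]=\E_R[h]\le\lambda^2/2$. Put $y=\E_{P'}[g]-\E_P[g]=\E_R[\eta g]$. By \eqref{eq:eta}, we have $\E_{P'}[g]=\alpha y$ and $\E_P[g]=-(1-\alpha)y$. Since $g$ is standard under $R$, the Cauchy-Schwarz inequality and \eqref{eq:dv} give
\begin{equation}\label{eq:shift}
|y|\le\delta .
\end{equation}

The right side of \eqref{eq:common} equals $\bar I+\lambda\gamma y+\E_{R^\gamma}[\Lambda]$, which is at most $\bar I+\lambda\gamma\delta+\kappa\lambda^2/2$. By \eqref{eq:dv}, it is also at most $\bar I+\lambda\alpha\delta+\KL(R^\gamma\|R)+\lambda^2/2$. Dividing by $\lambda$ and minimizing proves \eqref{eq:c1} and \eqref{eq:c2}.

For \eqref{eq:c3}, use \eqref{eq:eta} to write the right side of \eqref{eq:common} as
\[
\bar I+\E_R[\Lambda]+\alpha\E_R[\eta\Lambda]-\gamma\E_R[\eta h].
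\]
Define $\rho\ge0$ by $\E_R[\Lambda]=(\lambda^2-\rho^2)/2$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:sd} below, the last display is at most
\[
\bar I+\frac{\lambda^2-\rho^2}2+2\alpha\sqrt\chi\,\lambda^2+\gamma\sqrt\chi\,(\rho+\lambda^2)
\le\bar I+\frac{\gamma^2\chi}2+\frac{\lambda^2}2\big(1+(4\alpha+2\gamma)\sqrt\chi\big).
\]
Dividing by $\lambda$ and minimizing proves \eqref{eq:c3}.

For \eqref{eq:lower}, let $z\in\{-1,1\}$, $P(z)=(1-(1-\alpha)\sqrt\chi z)/2$ and $P'(z)=(1+\alpha\sqrt\chi z)/2$. Then $R$ is uniform and $\eta(z)=\sqrt\chi z$. For $a,b\ge0$ with $a^2+b^2=1$, let $K(\cdot|z)$ and $K_i(\cdot|z)$ be Gaussian with variance $b^2$ and means $az$ and $az-b\sqrt{2I_i}$. Then $C_i\le I_i$ and $\E_{RK}[e^{sX}]=\cosh(as)e^{b^2s^2/2}\le e^{s^2/2}$, so the scheme is admissible. Its value is $a\gamma\sqrt\chi+b\sum_ic_i\sqrt{2I_i}$. By Lemma~\ref{lem:table} and Theorem~\ref{thm:opt}(a), this is at most $\Bsg$. Maximizing over $(a,b)$ proves \eqref{eq:lower}.

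\begin{lemma}\label{lem:sd}
For every $\lambda>0$, the standard deviations under $R$ satisfy $\sd(h)\le\rho+\lambda^2$ and $\sd(\Lambda)\le2\lambda^2$.
\end{lemma}
\begin{IEEEproof}
All norms are taken under $R$. Let $\phi(t)=e^t-1-t$ and $k=h-\lambda^2/2$, and let $k_+$ and $k_-$ be the positive and negative parts of $k$. Since $\E_R[e^k]\le1$, we have $\E_R[2\phi(k)]\le-2\E_R[k]=\rho^2$.

\emph{First inequality.} Taylor's formula and Jensen's inequality give
\[
2\phi(k)=k^2\int_0^12(1-t)e^{tk}\,dt\ge k^2e^{k/3}.
\]
Together with $e^{k/6}\ge1-k_-/6$, this yields $|k|\le\sqrt{2\phi(k)}+\min\{k_-^2/6,\,k_-\}$. Consequently,
\[
\sd(h)\le\|k\|_2\le\rho+\min\big\{\|k_-\|_4^2/6,\ \|k_-\|_2\big\}.
\]
Since $\Lambda\ge0$, we have $k_-\le|\lambda g+\lambda^2/2|$. The inequality $t^4\le16e^{-4}(e^{2t}+e^{-2t})$ gives $\|g\|_4^4\le32e^{-2}<(3/2)^4$. For $\lambda\le3/2$, the first term in the minimum is thus at most $\lambda^2(9/4)^2/6\le\lambda^2$. For $\lambda\ge3/2$, the second is at most $\lambda\sqrt{1+\lambda^2/4}\le\lambda^2$.

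\emph{Second inequality, $\lambda\ge1$.} We have $-\lambda^2/2\le\Lambda-\lambda^2/2\le k_++\lambda|g|$. Also $k_+^2\le4e^{-2}e^k$, so $\|k_+\|_2\le2/e$. Therefore
\[
\sd(\Lambda)^2\le\lambda^4/4+(\lambda+2/e)^2\le4\lambda^4 .
\]

\emph{Second inequality, $\lambda\le1$.} From $\log t\le t-1$ we get $0\le\Lambda(z)\le\E_{P_W}[\phi(-\lambda X(W,z))]$. For $t\le0$, we have $\phi(\lambda t)\le\lambda^2t^2/2\le2e^{-2}\lambda^2e^{-t}$. For $t\ge0$, we have $\phi(\lambda t)\le\lambda^2\phi(t)\le0.387\lambda^2e^{5t/4}$. To verify the last constant, note that $\phi(t)e^{-5t/4}$ is maximized on $t\ge0$ at the positive root $t_0$ of $e^t=1+5t$, and that $t_0>2.65$. The maximum equals $4t_0e^{-5t_0/4}\le10.6\,e^{-3.3125}<0.387$. By Jensen's inequality, and since $X$ is standard,
\[
\E_R[\Lambda^2]\le\E_{P_WR}\big[\phi(-\lambda X)^2\big]\le\lambda^4\big(4e^{-2}+0.387^2e^{25/8}\big)<4\lambda^4 .
\]
\end{IEEEproof}

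\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
Let $Q'=P_WP'$ and $S=\frac13Q+\frac23Q'$. Since $\gap=\int(l-\E_S[l])(dQ'-dQ)$, the Cauchy-Schwarz inequality reduces \eqref{eq:var} to the chain-rule inequality
\begin{equation}\label{eq:chain}
\int\frac{(dQ-dQ')^2}{dS}\le\gamma^2\chi_{\gamma/3}+2\bar I .
\end{equation}
The marginals of $Q$ are $P_W$ and $R^\gamma$, and joint convexity gives $\KL(Q\|P_WR^\gamma)\le\bar I$. Let $r=dQ/d(P_WR^\gamma)$, in a version with $\E_{P_W}[r(W,z)]=1$ for all $z$. Let $p$ and $q$ be the densities of $R^\gamma$ and $P'$ with respect to $R^{1/2}$. The left side of \eqref{eq:chain} is $\int\E_{P_W}[F_z(r(W,z))]\,dR^{1/2}(z)$, where, with $p=p(z)$, $q=q(z)$ and $0/0=0$,
\[
F_z(r)=\frac{3(pr-q)^2}{pr+2q}=3(pr+2q)-18q+\frac{27q^2}{pr+2q}.
\]
If $pq=0$, then $F_z$ is affine. Otherwise put $t=p/(p+2q)\in(0,1)$. Direct calculation and Lemma~\ref{lem:scalar} below give
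\[
F_z(r)-F_z(1)-F_z'(1)(r-1)=p\cdot\frac{27}{4}\,\frac{t(1-t)^2(r-1)^2}{1+t(r-1)}\le2p\,(r\log r-r+1).
\]
The linear terms vanish on averaging over $W$. Hence the left side of \eqref{eq:chain} is at most $\int F_z(1)\,dR^{1/2}+2\KL(Q\|P_WR^\gamma)$. The integral equals $\gamma^2\chi_{\gamma/3}$, because $R^\gamma-P'=\gamma(P-P')$ and $\frac13R^\gamma+\frac23P'=R^{\gamma/3}$. This proves \eqref{eq:chain}.

For the last claim of the theorem we may assume $P\ll P'$, since $\chi_{1/3}$ is finite. Apply Lemma~\ref{lem:scalar} with $t=1/3$ and $r=dP/dP'$, and integrate against $P'$. The case $t=1/3$ of the lemma is the classical inequality behind Kemperman's proof of Pinsker's inequality \cite{kemperman}. The chain rule \eqref{eq:chain} requires all $t$.

\begin{lemma}\label{lem:scalar}
For $t\in(0,1)$ and $r\ge0$,
\[
\frac{27}{4}\,\frac{t(1-t)^2(r-1)^2}{1+t(r-1)}\le2(r\log r-r+1),
\]
with strict inequality unless $r=1$.
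\end{lemma}
\begin{IEEEproof}
For $r=0$, the left side is at most $27/16<2$. For $r>0$, write $r=k(k-1)/2$ with $k>1$, so that $r-1=(k-2)(k+1)/2$. The function $t(1-t)^2/(1+t(r-1))$ vanishes at $t=0$ and $t=1$. Its critical points in $(0,1)$ solve $2t(1+t(r-1))=1-t$, and the only such point is $t=1/(k+1)$. The maximum of the left side over $t$ is therefore $27k(k-2)^2/(8(k+1))$. After division by $2r$, it remains to show that
\[
G(k)=\log\frac{k(k-1)}2-1+\frac2{k(k-1)}-\frac{27(k-2)^2}{8(k^2-1)}
\]
is positive for $k\ne2$. We have $G(2)=0$ and
\[
G'(k)=\frac{(k-2)(2k-1)}{(k-1)^2}\Big(\frac{k+1}{k^2}-\frac{27}{4(k+1)^2}\Big)
=\frac{(k-2)^3(2k-1)(4k+1)}{4k^2(k^2-1)^2},
\]
which has the sign of $k-2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:excess}}\label{app:excess}
We use the decomposition of \cite{wu,js}. Since $L_t(W^{\mathrm{EWRM}}|Z^M)\le L_t(w^*|Z^M)$,
\[
\Delta L_g^*\le\gap+\E[L_t(w^*|Z^M)]-L_g(w^*)=\gap+\gamma\big(\E_P[l(w^*,Z)]-\E_{P'}[l(w^*,Z)]\big).
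\]
Under Assumption~\ref{as:2}, the variable $(l(w^*,Z)-\E_R[l(w^*,Z)])/\sigma$ is standard under $R$. The argument for \eqref{eq:shift} bounds the last term by $\gamma\sigma\delta$. Theorem~\ref{thm:opt}(a) or Theorem~\ref{thm:closed} bounds $\gap$.

\end{document}
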